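# A Short Proof of the Scale-Independent Iteration Bound for HALO with an Amended Fallback Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Xia, Zhu, Liang and Zhang on the optimal transport solver HALO. It states that, under five regularity assumptions, refinement takes $\mathcal O(1)$ iterations and keeps $\mathcal O(|\mathbb S|)$ active pairs, where $\mathbb S$ is the set of sources. As stated, the theorem has a two-line proof, but only because its density assumption can never hold. We therefore weaken the assumptions to what the original argument uses. Under these, with exact restricted solves and a fallback step amended to skip active targets, we prove both bounds in three short steps. One chain of two inequalities replaces the theory of short-cuts on which the original proof relies. We also show that under the weakened assumptions both bounds are false for the unamended algorithm: from a suitable start it takes $\Omega(|\mathbb S|^{1/2})$ iterations and activates $\Omega(|\mathbb S|^{3/2})$ pairs.

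## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other. For measures $\mu,\nu$ with finite supports $\mathbb S,\mathbb D\subset\mathbb R^n$ and cost $c(s,d)=\|s-d\|^2$, it is the linear program

$$\min_{x\ge 0}\ \sum_{s,d}c(s,d)\,x(s,d)\quad\text{s.t.}\quad \sum_d x(s,d)=\mu(s),\qquad \sum_s x(s,d)=\nu(d).\tag{1}$$

There are $|\mathbb S||\mathbb D|$ variables, but some optimizer uses fewer than $|\mathbb S|+|\mathbb D|$ of them. Sparse solvers therefore work on a small set of active pairs and update it until it carries an optimizer. Their efficiency depends on how many updates this takes.

**Related work** Three lines of work are relevant. The first is the shielding method of Schmitzer (2016), implemented further by Rauch & Zanotti (2025). Schmitzer proves that a coupling which is optimal on a shielding neighbourhood is globally optimal (Corollary 3.10). His proof constructs chains of pairs, called short-cuts, with an auxiliary algorithm, rules out cycling, and sums dual constraints along the chains (Propositions 3.2, 3.4 and 3.6). He also bounds the size of a single neighbourhood (Proposition 5.3).

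The second is HALO (Xia et al., 2026a), which keeps all earlier active pairs and adds the largest dual violations. Its Theorem 1 asserts an iteration bound independent of the problem size. The only proof we know is the original one, which combines a localization estimate, a counting argument and Schmitzer's corollary. The counting argument has a gap. It bounds the number of iterations in which a *fixed* source gains an unshielded target, whereas the theorem needs the number in which *some* source does.

The third consists of methods driven by dual violations. Xia et al. (2026b) add the largest violations in each row and column and prove finite termination. Maggioni (2026, Proposition 2.2) shows that local pricing suffices when the tight and violated pairs are assumed to be localized. Neither result gives a scale-independent number of updates.

**Main contributions**

i). We prove the theorem exactly as stated, by observing that it is vacuous (Theorem 1).

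ii). Under weaker, satisfiable assumptions and with exact solves, we give a short self-contained proof of both conclusions, after amending one step of the algorithm (Theorem 2). The localization estimate is that of Xia et al. (2026a), following Schmitzer (2016, Section 5.2). The simplification lies in the optimality certificate: the source with the largest violation at a given target is never shielded from that target. This extremal form of Schmitzer's argument needs no chains, no auxiliary algorithm and no exclusion of cycles.

iii). We do not obtain the non-vacuous statement for the unamended algorithm, because it is false. Proposition 1 refutes both of its conclusions under the same weakened assumptions.

**Organization** Section 2 describes the refinement loop and states the upper bounds. Section 3 states the lower bound, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

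**Notation** Every point of $\mathbb S$ and $\mathbb D$ has positive mass. For $\mathbb N\subset\mathbb S\times\mathbb D$ we write $\mathbb N(s)=\{d:(s,d)\in\mathbb N\}$. The closed ball of radius $r$ about $z$ is $B_r(z)$. Given potentials $f$ on $\mathbb S$ and $g$ on $\mathbb D$, the *violation* of a pair is $V(s,d)=f(s)+g(d)-c(s,d)$. The pair is *violated* if $V(s,d)>0$.

## 2 Refinement: Active Supports and Their Iteration Bound

### 2.1 Outline of the Refinement Loop

**Definition 1 (Restricted solution)** *A triple $(x,f,g)$ solves the problem restricted to $\mathbb N$ if $x$ is a coupling of $\mu$ and $\nu$ supported in $\mathbb N$, and*

$$V\le 0\ \text{ on }\mathbb N,\qquad V=0\ \text{ on }\operatorname{supp}x.\tag{2}$$

These are the usual primal–dual optimality conditions. If no pair at all is violated, then $x$ solves (1). Indeed, every coupling then costs at least $\sum f\mu+\sum g\nu$, which is the cost of $x$.

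Each source $s$ has a fixed set of neighbours $\mathcal R(s)\subset\mathbb S$. For an iterate $x^k$, let $T_k(s)$ be a target maximizing $x^k(s,\cdot)$. This is the map called $\mathrm{map}_k$ by Xia et al. (2026a). Put $E_k(s)=\{T_k(s'):s'\in\mathcal R(s)\}$.

**Definition 2 (Unshielded targets)** *The set $U_k(s)$ consists of all $d\in\mathbb D$ such that*

$$c(s,d)-c(s',d)\le c(s,T_k(s'))-c(s',T_k(s'))\qquad\text{for all }s'\in\mathcal R(s).\tag{3}$$

After expanding the squares, the inequality in (3) reads

$$\langle d-T_k(s'),\,s'-s\rangle\le0.\tag{4}$$

**Algorithm 1** Refinement at one level

Start from a coupling $x^0$, potentials $f^0,g^0$ and $\mathbb N^0=\emptyset$. Fix $\beta\ge0$ and put $K=\lfloor\beta|\mathbb S|\rfloor$. For $k=0,1,\dots$, form $\mathbb N^{k+1}$ by adding the following pairs to $\mathbb N^k$.

1. *Shielding.* Add every $(s,d)$ with $d\in E_k(s)\cup U_k(s)$.
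2. *Fallback.* For each $s$ with $U_k(s)\cap P_k(s)=\emptyset$, add $(s,d)$ for one $d\in P_k(s)\setminus E_k(s)$ nearest to $T_k(s)$, if there is any. Here
$$P_k(s)=\mathbb D\quad\text{(original rule)},\qquad P_k(s)=\mathbb D\setminus\mathbb N^k(s)\quad\text{(amended rule)}.$$
3. *Pricing.* Add the $K$ pairs most violated by $(f^k,g^k)$, or all violated pairs if there are fewer.

Then let $(x^{k+1},f^{k+1},g^{k+1})$ solve the problem restricted to $\mathbb N^{k+1}$, and apply the stopping test.

With the original rule, this is Algorithms 2 and 3 of Xia et al. (2026a). As in their analysis, we consider runs whose restricted problems are feasible and solved exactly. Their Algorithm 2 leaves the stopping test open. We allow any test that accepts only global optimizers and always accepts when no pair is violated. Once the run stops, all sequences are held constant. Ties may be broken arbitrarily.

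### 2.2 Complexity: The Stated Bound and a Non-Vacuous Form

**Theorem 1 (Xia et al., 2026a, Theorem 1)** *Consider a run of the original rule. Suppose that $q\in(0,1]$ and finite constants $D,\rho,L,R_0$ satisfy the following.*

1. *(Directional coverage) For all $s\in\mathbb S$ and $v\in\mathbb R^n$, some $s'\in\mathcal R(s)$ has $\langle v,s'-s\rangle\ge q\|v\|\|s'-s\|$.*
2. *(Bounded radius) $\|s'-s\|<D$ whenever $s'\in\mathcal R(s)$.*
3. *(Bounded density) $|\mathbb D\cap B_r(z)|\le\rho\operatorname{vol}_n(B_r)$ for all $z\in\mathbb R^n$ and $r>0$.*
4. *(Lipschitz regularity) Every $T_k$ is $L$-Lipschitz.*
5. *(Stability) $\|T_k(s)-T_0(s)\|\le R_0$ for all $k$ and $s$.*

*Then there is $C>0$, depending only on these constants, $n$ and $\beta$, such that $x^k$ solves (1) for all $k\ge C$ and $|\mathbb N^k|\le C|\mathbb S|$ for all $k$.*

**Remark 1** The proof in Appendix A.1 shows that Assumption 3 always fails on small balls. Assumption 1 is also defective. If $s$ is the unique maximizer of $\langle v,\cdot\rangle$ on $\mathbb S$, only $s'=s$ can satisfy it. So the assumption is impossible if $s'\ne s$ is required, and says nothing if every source counts as its own neighbour.

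To obtain a statement with content, take $D,L>0$, put $R=LD/q$, and replace these two assumptions as follows.

- **1′.** For all $k$, $s\in\mathbb S$ and $d\in\mathbb D$ such that $v=d-T_k(s)$ has $\|v\|>R$, some $s'\in\mathcal R(s)\setminus\{s\}$ has $\langle v,s'-s\rangle\ge q\|v\|\|s'-s\|$.
- **3′.** The inequality in Assumption 3 holds for all $z$ and all $r\ge R$.

These keep everything the original argument needs. That argument requires $s'\ne s$, needs coverage only for the vectors in 1′, and uses density only at the radius $R+R_0$.

**Theorem 2 (Scale-independent bound for the amended rule)** *Consider a run of Algorithm 1 satisfying Assumptions 1′, 2, 3′, 4 and 5, and put $M=\lfloor\rho\operatorname{vol}_n(B_{R+3R_0})\rfloor$.*

*(a) Under the amended rule, $x^k$ solves (1) for all $k\ge M$, and $|\mathbb N^k|\le(2+\beta)M|\mathbb S|$ for all $k$. Thus both conclusions of Theorem 1 hold with $C=(2+\beta)M$.*

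*(b) Under the original rule, $x^k$ solves (1) for all $k>M|\mathbb S|$.*

**Remark 2** The amendment makes every source that still lacks a nearby target gain one in every iteration. This is the property missing from the original count. The proof is in Appendix A.2.

## 3 Hard Instances for the Original Rule

The dependence on $|\mathbb S|$ in Theorem 2(b) cannot be removed.

**Proposition 1** *Fix $\beta>0$ and put $b=\lceil7\beta\rceil$. Let $p\ge2$ be an integer with $\beta(6bp^2+1)\ge1$. There are an instance on the real line with $|\mathbb S|=6bp^2+1$ and a start $(x^0,f^0,g^0)$ with the following properties.*

*(a) Every run of either rule satisfies Assumptions 1′, 2, 3′, 4 and 5 with $q=D=R_0=1$ and $L=\rho=2$.*

*(b) Under the original rule, the first optimal iterate is $x^p$, and $|\mathbb N^p|\ge(p-1)\lfloor\beta|\mathbb S|\rfloor$.*

*(c) Under the amended rule, $x^2$ is optimal.*

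Part (a) shows that the hypotheses of Theorem 2 hold, with fixed constants, on arbitrarily large instances. Since $p$ has order $|\mathbb S|^{1/2}$, part (b) gives $\Omega(|\mathbb S|^{1/2})$ iterations and $\Omega(|\mathbb S|^{3/2})$ active pairs. This holds whichever optimal potentials the solver returns. The proof is in Appendix A.3.

## 4 Discussion

The proof of Theorem 2 rests on three facts. Shielding only proposes targets near $T_0(s)$. The run stops once all its proposals are already active. The amended fallback activates all targets near $T_0(s)$ within $M$ iterations. The second fact uses only (2) and (3), so it holds for any real-valued cost.

Assumptions 4 and 5 remain hypotheses on the whole run, as they are in the original theorem. The start in Proposition 1 is permitted by that theorem, but we do not claim that it arises by prolongation from a coarser level. The proposition is therefore compatible with the small iteration counts observed by Xia et al. (2026a). For the original rule with an arbitrary start, our bounds leave the worst case between the orders $|\mathbb S|^{1/2}$ and $|\mathbb S|$.

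## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

For $z\in\mathbb D$, Assumption 3 gives $1\le\rho\operatorname{vol}_n(B_r)$ for every $r>0$, which fails as $r\to0$. No instance satisfies the hypotheses, so the implication holds. ∎

### A.2 Proof of Theorem 2

Put
$$\mathcal B(s)=\mathbb D\cap B_{R+R_0}(T_0(s)),\qquad \mathcal B^+(s)=\mathbb D\cap B_{R+3R_0}(T_0(s)).$$
Then $\mathcal B(s)\subset\mathcal B^+(s)$, and $|\mathcal B^+(s)|\le M$ by Assumption 3′.

**Step 1: $E_k(s)\cup U_k(s)\subset\mathcal B(s)$ for all $k$ and $s$.**

By Assumption 5, it suffices to show that $v=d-T_k(s)$ has $\|v\|\le R$ for each $d$ in the union. For $d\in E_k(s)$, Assumptions 2 and 4 give $\|v\|\le LD\le R$. If $d\in U_k(s)$ had $\|v\|>R$, then by (4) the neighbour $s'\neq s$ from Assumption 1′ would satisfy
$$q\|v\|\|s'-s\|\le\langle v,s'-s\rangle\le\langle T_k(s')-T_k(s),s'-s\rangle\le LD\|s'-s\|.$$
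This gives $\|v\|\le R$, a contradiction.

**Step 2: if $k\ge1$ and $E_k(s)\cup U_k(s)\subset\mathbb N^k(s)$ for all $s$, then no pair is violated, so the run stops.**

Fix $d\in\mathbb D$ and choose $s$ maximizing $V(s,d)$. For every $s'\in\mathcal R(s)$, with $d'=T_k(s')$,
$$c(s,d)-c(s',d)\ \le\ f^k(s)-f^k(s')\ \le\ c(s,d')-c(s',d').$$
The first inequality is the choice of $s$. The second follows from (2), because $(s,d')$ is active and $(s',d')$ carries mass. By (3), $d\in U_k(s)$, so $(s,d)$ is active. Hence the largest violation at $d$ is at most zero.

**Step 3: counting.**

(a) We claim that whenever some $d\in\mathcal B(s)$ lies outside $\mathbb N^k(s)$, the next update gives $s$ a new target in $\mathcal B^+(s)$. If $E_k(s)\cup U_k(s)\not\subset\mathbb N^k(s)$, this follows from Step 1. Otherwise the amended fallback applies, and $d$ is one of its candidates. The new target $d^*$ that it selects satisfies
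$$\|d^*-T_0(s)\|\le\|d^*-T_k(s)\|+R_0\le\|d-T_k(s)\|+R_0\le R+3R_0,$$
which proves the claim.

Since $|\mathcal B^+(s)|\le M$, a run that reaches $k=M$ has $\mathcal B(s)\subset\mathbb N^M(s)$ for every $s$. By Steps 1 and 2, the run stops at an optimizer after at most $M$ updates. Shielding contributes at most $M|\mathbb S|$ pairs in total, by Step 1. Each update adds at most $(1+\beta)|\mathbb S|$ other pairs. Hence $|\mathbb N^k|\le(2+\beta)M|\mathbb S|$.

(b) By Steps 1 and 2, each $k\ge1$ at which the run continues activates a new pair $(s,d)$ with $d\in\mathcal B(s)$. There are at most $M|\mathbb S|$ such pairs. ∎

### A.3 Proof of Proposition 1

The instance has one expensive pair and $p-1$ bottlenecks that force mass onto it. The original rule clears only one bottleneck per iteration.

**The instance.** Put $u=bp$, $w=3u$ and $m=pw$. Let
$$\mathbb S=\{0,\tfrac12,1,\dots,m\},\qquad\mathbb D=\{0,1,\dots,m\},\qquad\mathcal R(s)=\{s-\tfrac12,s+\tfrac12\}\cap\mathbb S.$$
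Then $|\mathbb S|=6bp^2+1$ and $1\le K\le7\beta bp^2\le u^2$.

For $1\le i\le m$, set $\theta_i=j$ if $i=jw$ with $1\le j\le p-1$, and $\theta_i=0$ otherwise. For $1\le j\le p-1$, say that a pair $(s,d)$ *crosses gate $j$* if $s\le jw-1$ and $d\ge jw$.

For each integer $0\le t\le p$, define a matrix $Y_t$ by placing the following masses.

- The pair $(0,m)$ has mass $t$.
- If $t\le\theta_i$, call link $i$ *open*. Put mass $\frac12$ on $(i-\frac12,i)$ and mass $\theta_i-t$ on $(i-1,i)$.
- If $t>\theta_i$, call link $i$ *closed*. Put mass $\frac12$ on $(i-\frac12,i-1)$ and mass $t-\theta_i-\frac12$ on $(i,i-1)$.
- For $0\le i\le m$, give $(i,i)$ the mass that makes row $i$ sum to $5p$.

An integer row has at most two nonzero off-diagonal entries, each at most $p$. Its diagonal entry is therefore at least $3p$. The row sums $\mu$ do not depend on $t$. In either state of link $i$, the column sums $\nu$ satisfy
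$$\mu([0,i-1])-\nu([0,i-1])=\theta_i\qquad(1\le i\le m),\tag{5}$$
so they do not depend on $t$ either. Thus all the $Y_t$ couple the same positive marginals. We omit the normalization to total mass one, which does not affect the algorithm.

We use one classical fact (Santambrogio, 2015, Section 2.2). For the quadratic cost on the line, a finitely supported coupling is the unique optimizer for its marginals if any two pairs $(s,d),(s',d')$ in its support with $s<s'$ have $d\le d'$. The matrix $Y_t$ has this property once its entry at $(0,m)$ is removed. Subtracting mass $t$ at $(0,m)$ from any competitor, we obtain:
$$Y_t\text{ is the unique cheapest coupling with }x(0,m)\ge t.\tag{6}$$
In particular, $Y_0$ is the unique solution of (1).

**Shielding at $Y_t$.** The map $T$ of $Y_t$ fixes the integers. It sends $i-\frac12$ to $i$ if link $i$ is open, and to $i-1$ if it is closed. By (4), the unshielded targets of $s$ are those in $[T(s-\frac12),T(s+\frac12)]$, where a missing neighbour imposes no bound. They include $T(s)$, so the original fallback never applies.

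The set $H_t$ of pairs proposed by shielding thus consists of:

- all pairs $(i,i)$, $(i-\frac12,i-1)$ and $(i-\frac12,i)$;
- the pair $(i-1,i)$ for each open link, and the pair $(i,i-1)$ for each closed link.

For $0\le t<p$, it follows that
$$\operatorname{supp}Y_t\subset H_{t+1}\cup\{(0,m)\},\qquad\text{and no pair of }H_{t+1}\text{ crosses a gate }j\le t.\tag{7}$$
For the inclusion, note that link $i$ changes state between $t+1$ and $t$ only if $\theta_i=t$, and then $Y_t(i-1,i)=0$. For the second statement, note that link $jw$ is closed in $Y_{t+1}$ when $j\le t$.

**Pricing at $Y_t$.** Let $1\le t\le p-1$, and let $f,g$ be any potentials with $V=0$ on $\operatorname{supp}Y_t$. We claim that *pricing selects exactly $K$ pairs, none of which crosses a gate $j<t$.*

Put $a=tw$. The diagonal entries give $g(i)=-f(i)$, so
$$V(s,d)=f(s)-f(d)-(s-d)^2.$$
On a link $i\ne a$, both listed masses are positive and share a target $e\in\{i-1,i\}$. Hence $f(s)=f(e)+(s-e)^2$ for $s=i-1,\ i-\frac12,\ i$. Also $f(a-\frac12)=f(a)+\frac14$. So $f$ changes by less than $1$ between consecutive sources, except possibly between $a-1$ and $a-\frac12$. We may therefore write
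$$f=h+J\,\mathbf 1_{[0,a-1]},$$
where $J=f(a-1)-f(a-\frac12)$ and $h$ is $2$-Lipschitz. From $V(0,m)=0$ and $m\ge6u$ we get $J\ge m^2-2m>4u^2$.

Write $\ell=|s-d|$. A pair that does not cross gate $t$ has $V\le2\ell-\ell^2\le1$. A pair that crosses it has
$$J+1-(\ell+1)^2\le V\le J+1-(\ell-1)^2.$$
The $u^2\ge K$ integer pairs with $a-u\le s<a\le d<a+u$ have $\ell\le 2u-1$, and hence $V\ge J+1-4u^2>1$.

Now consider a pair crossing a gate $j<t$. If it does not cross gate $t$, then $V\le1$. If it does, then $\ell\ge w+1$ and $V\le J+1-9u^2$. In both cases it ranks strictly below those $u^2$ violated pairs. This proves the claim.

**The start.** Take $x^0=Y_p$ and $f^0(0)=g^0(m)=m^2$, and set all other potentials to $-m^2$. Only $(0,m)$ is violated. The two rules agree when $\mathbb N^0=\emptyset$, so both give $\mathbb N^1=H_p\cup\{(0,m)\}$.

**Proof of (b).** We show by induction on $k=1,\dots,p$, with $t=p-k$, that
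$$x^{k-1}=Y_{t+1},\quad\text{and no pair of }\mathbb N^k\setminus\{(0,m)\}\text{ crosses a gate }j\le t.\tag{8}$$
For $k=1$ this follows from (7).

Assume (8) at $k$. Since $\mathbb N^k\supset H_{t+1}\cup\{(0,m)\}$, the coupling $Y_t$ is feasible on $\mathbb N^k$ by (7). If $t\ge1$, then (5) forces every coupling to send mass at least $t$ across gate $t$. Hence every coupling on $\mathbb N^k$ has $x(0,m)\ge t$, and this is trivially true for $t=0$ as well. By (6), $x^k=Y_t$.

If $t\ge1$, this iterate is not optimal, so the run continues. By (7) and the pricing claim, the next update adds no pair crossing a gate $j\le t-1$. This gives (8) at $k+1$.

Thus $x^k=Y_{p-k}$ for $0\le k\le p$, and the first optimal iterate is $x^p$. At each $k=1,\dots,p-1$, pricing selects $K$ violated pairs, and these are inactive by (2). Hence $|\mathbb N^p|\ge(p-1)K$.

**Proof of (c).** As above, $x^1=Y_{p-1}$. All links of $Y_p$ are closed. So, for $1\le i\le m$, the unique target outside $\mathbb N^1(i-1)$ nearest to $T_1(i-1)=i-1$ is $i$.

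If link $i$ is open in $Y_{p-1}$, shielding adds $(i-1,i)$. If it is closed, then $E_1(i-1)\cup U_1(i-1)\subset\mathbb N^1(i-1)$, and the amended fallback adds $(i-1,i)$. Hence $\mathbb N^2\supset\operatorname{supp}Y_0$, and $x^2=Y_0$.

**Proof of (a).** Active sets only grow and $Y_0$ is the unique optimizer, so a run that reaches $Y_0$ stays there. Every iterate of either rule is therefore some $Y_t$.

The map of $Y_t$ changes by at most $1$ between consecutive sources, and differs from $T_0$ by at most $1$. This gives Assumptions 4 and 5 with $L=2$ and $R_0=1$. Neighbours are at distance $\frac12$, which gives Assumption 2 with $D=1$.

If $d>T_k(s)$, then $s\ne m$ because $T_k(m)=m$, and $s'=s+\frac12$ satisfies Assumption 1′ with $q=1$. The case $d<T_k(s)$ is symmetric. Finally, $|\mathbb D\cap B_r(z)|\le2r+1\le2\operatorname{vol}_1(B_r)$ for all $r\ge\frac12$, which gives Assumption 3′ with $\rho=2$. ∎
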